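# EXCHANGING SIGNAL AND NOISE: A SHORT PROOF THAT THE FINITE-SCALE CERTIFICATE IS SHARP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of training examples near a deployment point limits how well a regression function can be learned there. The main theorem of Anonymous (2027) turns this count into a risk certificate for Nadaraya–Watson regression and shows that, on a controlled one-dimensional family, the optimized certificate matches minimax risk up to uniform constants. The difficult part is the lower bound. Standard proofs reduce it to a testing or information inequality and then compute with the likelihood of the sample. We replace both steps by one symmetry. When a neighborhood holds few examples, Gaussian label noise contains a random copy of the local signal. Exchanging the signal with its copy leaves the data unchanged, so no estimator can be closer on average to one than to the other. The resulting proof of the full theorem uses no hypothesis test, divergence, Fisher information, or posterior calculation. It also removes the density assumptions on the deployment law and gives a matching constant that depends only on the ratio of the source-density bounds.

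## 1 INTRODUCTION

Local averaging is accurate where many training examples lie nearby. Anonymous (2027, Theorem 1) makes this quantitative for covariates produced by a generator. Part (a) of that theorem bounds Nadaraya–Watson (NW) risk through the source probability of small balls. Part (b) shows that, on a controlled one-dimensional family, no estimator improves on the optimized bound by more than a constant factor. Part (a) is a brief bias–variance calculation. Part (b) contains the classical $n^{-2\beta/(2\beta+1)}$ lower bound for Hölder regression (Stone, 1982) and accounts for most of the proof.

Existing arguments for this lower bound share a pattern. They build targets from small bumps, apply a general inequality, and evaluate a measure of how much the sample reveals about the bumps. That measure may be a Kullback–Leibler (KL) divergence (Tsybakov, 2009; Anonymous, 2027), the error of an optimal test (Györfi et al., 2002), or a Fisher information (Gill & Levit, 1995). For an *empty* neighborhood none of this is needed, since changing the target there changes no label. We ask: *Can the target also be changed without changing any label when the neighborhood is occupied?*

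Two obstacles arise. First, a change in the target must now be canceled by a change in the noise, and the combined change must preserve probability. Second, a symmetry between signal and noise suggests Gaussian bump heights, whereas the Hölder class allows only bounded ones.

We address both by splitting the noise. Let $v$ list the values of one bump at the training covariates. If $\|v\|\le\sigma$, the noise has the law of $Vv+\xi$, with $V$ standard normal and $\xi$ independent of $V$. Give the bump a standard normal coefficient $U$, clipped to $[-2,2]$. When $U$ and $V$ both lie in that interval, the labels depend on them only through $U+V$, so the two can be exchanged. Our contributions are as follows:

- **A symmetry replaces the likelihood calculation.** The exchange gives a lower bound in terms of local sample counts, for arbitrary source and deployment laws on $[0,1]$ (proposition 1).
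- **The full theorem follows.** Markov's inequality at one scale matches this bound to the certificate (theorem 1). No result from the minimax literature is invoked.
- **The deployment law needs no regularity.** Taking the bumps from a sine wave and then from a cosine wave covers every point equally, so the matching constant does not involve the deployment law.

## 2 REGRESSION UNDER SOURCE AND DEPLOYMENT LAWS

**Statistical model.** We use the setting and notation of Anonymous (2027). A design $\theta$ induces a source law $P_\theta$ on a separable metric space $(\mathcal Z,d_{\mathcal Z})$. The learner observes $Y_i=f(Z_i)+\varepsilon_i$ at i.i.d. covariates $Z_1,\dots,Z_n\sim P_\theta$. The target belongs to

$$\mathcal F=\{f:\ |f|\le B,\ \ |f(z)-f(z')|\le\Lambda\, d_{\mathcal Z}(z,z')^\beta\},\qquad 0<\beta\le1 .$$

An estimator is a jointly measurable function of the sample and the evaluation point. For a deployment law $Q$, the minimax risk is

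$$R^*_\theta(n):=\inf_{\hat f}\,\sup_{f\in\mathcal F}\,\mathbb E\|\hat f-f\|_{L^2(Q)}^2 .$$

**Local counts and the certificate.** Let $\mathbb B_h(z)$ be the closed ball of radius $h$ about $z$, and put $m_\theta(z,h):=P_\theta(\mathbb B_h(z))$. The number $N_h(z)$ of covariates in this ball is $\mathrm{Binomial}(n,m_\theta(z,h))$. The NW estimate $\hat f_{n,h}(z)$ is the mean of their labels, or $0$ if there are none. With $g_n(m):=\mathbb E[1/N;\,N>0]$ for $N\sim\mathrm{Binomial}(n,m)$, define

$$\mathcal C_\theta(n,h):=\Lambda^2h^{2\beta}+\sigma^2\!\int g_n(m_\theta(z,h))\,dQ(z)+B^2\!\int(1-m_\theta(z,h))^n\,dQ(z).\tag{1}$$

The optimized certificate is $\mathcal C_\theta(n):=\inf_{0<h\le\bar h}\mathcal C_\theta(n,h)$, where $\bar h>0$ is any fixed upper scale common to all designs.

**Controlled family.** In the controlled one-dimensional family, $\mathcal Z=[0,1]$ and each $P_\theta$ has a density in $[1/C,1/c]$, where $0<c\le C$. The noises are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates, and $\sigma,\Lambda,B>0$. The original statement also requires $Q$ to have a density in $[q_{\min},q_{\max}]$ with $q_{\min}>0$. We allow any Borel probability measure $Q$ on $[0,1]$.

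## 3 LOCAL COUNTS BOUND RISK FROM BOTH SIDES

The following is Theorem 1 of Anonymous (2027), with explicit constants and with $Q$ unrestricted in part (b). The labels in brackets are explained in section A.

**Theorem 1 (Certificate and sharpness).** (a) *[any design] Suppose that, given $Z_{1:n}$, the noises are independent and centered, with variances at most $\sigma^2$. Then for all $\theta$, $n\ge1$, and $h>0$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f_{n,h}-f\|^2_{L^2(Q)}\le\mathcal C_\theta(n,h).\tag{2}$$

(b) *[controlled 1D; $n\ge n_0$] There is a threshold $n_0$, depending only on $(c,C,\sigma,\Lambda,B,\beta,\bar h)$, such that for every design in the controlled family, every $Q$, and every $n\ge n_0$,*

$$\frac{\kappa_1}{\kappa_2}\,\mathcal C_\theta(n)\le R^*_\theta(n)\le\mathcal C_\theta(n),\qquad \kappa_1=\frac1{12},\quad \kappa_2=40+\frac{8C}{c}.\tag{3}$$

**Interpretation.** Part (a) and the right inequality of eq. (3) concern one explicit estimator, and we keep their standard proof (section B.1). The left inequality concerns all estimators and is where the argument changes. The shorter proof loses nothing in the constant: its ratio $\kappa_1/\kappa_2=1/(480+96\,C/c)$ exceeds the one obtained in the original proof (section B.3).

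## 4 SPARSE NEIGHBORHOODS HIDE THE TARGET

How many examples can a neighborhood hold while a bump of height $a$ stays hidden in it? The next result shows that $\sigma^2/a^2$ examples leave a squared error of order $a^2$, the same order as no examples at all.

**Proposition 1 (Sparse-neighborhood lower bound).** *[Gaussian 1D; arbitrary laws] For all $n\ge1$, $h>0$, and $0<a\le\min\{B/2,\ \Lambda h^\beta/(2\pi)\}$,*

$$R^*_\theta(n)\ \ge\ \frac{a^2}{6}\int\mathbb P\big(a^2N_h(z)\le\sigma^2\big)\,dQ(z).\tag{4}$$

**Interpretation.** The condition $a^2N_h(z)\le\sigma^2$ ensures that the noise has enough variance to contain a standard normal multiple of a bump at $z$. The learner sees only the sum of the true and spurious multiples. The design enters through the same count $N_h(z)$ that defines the certificate. On the controlled family this count has mean of order $nh$, so the two bounds meet when $a\asymp\Lambda h^\beta$ and $nha^2\asymp\sigma^2$ (proofs in sections B.2 and B.3).

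**What the exchange removes.** Every route in table 1 needs admissible targets and a choice of scale. The table lists what each needs in addition.

*Table 1: Ingredients of lower-bound arguments for integrated squared risk.*

| Route | General inequality or reduction | Calculation for the model |
|---|---|---|
| Assouad (Anonymous, 2027) | cellwise tests, Assouad's lemma, Pinsker's inequality | KL divergence of sample laws |
| Many hypotheses (Tsybakov, 2009) | Varshamov–Gilbert packing, multiple-testing bound | KL divergence of sample laws |
| Random signs (Györfi et al., 2002) | projection onto bumps, rounding to signs, optimality of the Bayes test | Gaussian testing error, Jensen's inequality |
| Hellinger cube (as in Cardot & Johannes, 2010) | two-point risk inequality in each coordinate | affinity of product laws |
| Van Trees (Gill & Levit, 1995) | Bayesian Cramér–Rao inequality | Fisher information of sample and prior |
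| Exchange (this paper) | $x^2+y^2\ge(x-y)^2/2$ | $\sigma^2I=vv^\top+(\sigma^2I-vv^\top)$ |

## 5 RELATED WORK

**Local averaging under covariate shift.** The estimator is due to Nadaraya (1964) and Watson (1964). Its conditional bias–variance analysis and the bound on the reciprocal binomial count are standard (Györfi et al., 2002), and our treatment of both agrees with that of Anonymous (2027). Pathak et al. (2022) bound NW risk under covariate shift by reciprocal ball probabilities. Schmidt-Hieber & Zamolodtchikov (2024) and Zamolodtchikov (2026) study rates for designs far less regular than the controlled family. Proposition 1 is a counterpart, for occupied neighborhoods, of the no-observation bound in Anonymous (2027, Proposition 10).

**Minimax lower bounds.** The rate is classical (Stone, 1982), as is the use of independent coefficients on disjoint bumps (Bretagnolle & Huber, 1979; Assouad, 1983). The closest proof we know is that of Györfi et al. (2002, Theorem 3.2), which also conditions on the covariates and isolates one bump. It then rounds the estimate to a sign and computes the optimal testing error, the two steps that the exchange avoids. Gaussian priors appear in Pinsker (1980), where one computes a Bayes risk and controls the contribution of targets outside the class. Our clipped prior stays inside the class, and we never compute its Bayes risk. The van Trees inequality offers another short route, recently sharpened for pointwise Hölder estimation by Young (2026). That approach gives much more precise constants, but it passes through scores and integration by parts.

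**Symmetrization.** Confusing a receiver with a second plausible signal is an old idea in the theory of arbitrarily varying channels, where a jammer transmits another codeword (Blackwell et al., 1960; Csiszár & Narayan, 1991). Our exchange applies that idea with the label noise in the jammer's role. Gaussian signals that imitate noise are used in lower bounds for signal-to-noise ratios (Verzelen & Gassiat, 2018). Bounding risk through two exchangeable posterior draws is also familiar; see Hammami (2026) for a recent use. What we add is an explicit second draw, taken from the noise, that remains valid under the Hölder constraint. We are not aware of an earlier proof of the regression lower bound by this argument.

## 6 SCOPE AND CONCLUSION

**Scope.** We reprove Theorem 1 of Anonymous (2027) in full and do not revisit that paper's rigidity, acquisition, or allocation results. We claim no new rate and do not optimize constants. The exchange relies on the Gaussian noise assumed in part (b), whereas likelihood methods extend to many other noise laws.

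**Conclusion.** Both sides of the theorem can be read from the number of examples in a ball. When that number is large, averaging removes the noise. When it is small, part of the noise is interchangeable with the target. Matching these two observations at one scale proves that the certificate is sharp.

## A NOTATION, ASSUMPTIONS, AND PROOF MAP

**Notation.** We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$ and $\|v\|$ for the Euclidean norm. The clipped value of $u$ is $[u]:=\max\{-2,\min\{u,2\}\}$. Risks take values in $[0,\infty]$.

**Assumptions.** The label *[any design]* refers to the general model of section 2, and *[controlled 1D; $n\ge n_0$]* to the controlled family defined there. The label *[Gaussian 1D; arbitrary laws]* refers to that family with the source-density bounds dropped.

**Proof map.** Section B.1 proves theorem 1(a), and section B.2 proves proposition 1 independently of it. Section B.3 evaluates the two at a common scale to obtain theorem 1(b).

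## B PROOFS

### B.1 The Certificate

*Proof of theorem 1(a).* Fix $f\in\mathcal F$ and $z$, condition on $Z_{1:n}$, and write $N=N_h(z)$. If $N=0$, the squared error at $z$ is $f(z)^2\le B^2$. If $N>0$, the estimate averages $N$ independent labels, each with mean within $\Lambda h^\beta$ of $f(z)$ and variance at most $\sigma^2$. Its mean squared error is then at most $\Lambda^2h^{2\beta}+\sigma^2/N$. Averaging over $N\sim\mathrm{Binomial}(n,m_\theta(z,h))$ and integrating against $Q$ gives eq. (2). □

### B.2 The Exchange

*Proof of proposition 1.* Fix an estimator $\hat f$.

**Step 1 (a random target).** Let $w(z)$ be either $a\sin(\pi z/h)$ or $a\cos(\pi z/h)$. Its zeros cut $[0,1]$ into finitely many intervals of length at most $h$. Let $w_j$ equal $w$ on the $j$-th interval and $0$ elsewhere. Take i.i.d. standard normal variables $U_j$, independent of the covariates and the noise, and set

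$$f:=\sum_j\,[U_j]\,w_j .$$

Then $|f|\le2a\le B$, and $f$ is continuous and piecewise smooth with $|f'|\le2\pi a/h$. With $t=|z-z'|/h$, these two bounds give

$$|f(z)-f(z')|\le2\pi a\min\{1,t\}\le2\pi a\,t^\beta\le\Lambda|z-z'|^\beta .$$

Hence $f\in\mathcal F$ for every draw.

**Step 2 (exchanging signal and noise).** Fix $z$, let $j$ index an interval containing it, and write $U=U_j$. Throughout this step, condition on covariates for which $a^2N_h(z)\le\sigma^2$.

The $j$-th interval lies in $\mathbb B_h(z)$, so the vector $v:=(w_j(Z_i))_{i\le n}$ satisfies $\|v\|^2\le a^2N_h(z)\le\sigma^2$. Thus $\sigma^2I-vv^\top$ is positive semidefinite. Since covariances of independent Gaussian vectors add, we may generate the noise as

$$\varepsilon=Vv+\xi,\qquad V\sim\mathcal N(0,1),\qquad \xi\sim\mathcal N(0,\sigma^2I-vv^\top),$$

with $V$, $\xi$, and all the $U_k$ independent. On the event $A:=\{|U|\le2,\ |V|\le2\}$, we have $f(z)=Uw(z)$ and

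$$Y_i=(U+V)\,v_i+\xi_i+\sum_{k\ne j}[U_k]\,w_k(Z_i),\qquad i=1,\dots,n .$$

Exchanging $U$ and $V$ preserves the joint law of all the variables and preserves $A$. On $A$ it also leaves every label unchanged, and hence $\hat f(z)$. Therefore $(\hat f(z)-Uw(z))^2$ and $(\hat f(z)-Vw(z))^2$ have the same expectation on $A$. Using $x^2+y^2\ge(x-y)^2/2$,

$$
\begin{aligned}
\mathbb E\big(\hat f(z)-f(z)\big)^2
&\ge\tfrac12\,\mathbb E\Big[\big(\hat f(z)-Uw(z)\big)^2+\big(\hat f(z)-Vw(z)\big)^2;\,A\Big]\\
&\ge\tfrac14\,w(z)^2\,\mathbb E\big[(U-V)^2;A\big]\ \ge\ \tfrac13\,w(z)^2 .
\end{aligned}\tag{5}
$$

The last step evaluates a positive absolute constant:

$$\mathbb E[(U-V)^2;A]=2\,\mathbb P(|U|\le2)\,\mathbb E[U^2;|U|\le2]>2(0.95)(0.73)>\tfrac43 .$$

**Step 3 (integration).** Average eq. (5) over the covariates, using the lower bound $0$ when $a^2N_h(z)>\sigma^2$, and integrate against $Q$ by Tonelli's theorem. The worst-case risk is at least the average risk over the random target, so

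$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2_{L^2(Q)}\ge\frac13\int w(z)^2\,\mathbb P\big(a^2N_h(z)\le\sigma^2\big)\,dQ(z).$$

This holds for both choices of $w$, whose squares sum to $a^2$. Averaging the two inequalities gives eq. (4). □

### B.3 Matching

*Proof of theorem 1(b).* The right inequality of eq. (3) follows from part (a) by taking the infimum over $h$.

**Step 1 (scale).** Define $h$ and $a$ by

$$a=\frac{\Lambda h^\beta}{2\pi},\qquad nha^2=\frac{c\sigma^2}{4},\qquad\text{that is,}\qquad h=\Big(\frac{\pi^2c\sigma^2}{\Lambda^2n}\Big)^{1/(2\beta+1)} .$$

As $n\to\infty$, both $h$ and $a$ tend to $0$, and $nh=c\sigma^2/(4a^2)$. So there is an $n_0$, depending only on the stated parameters, such that for all $n\ge n_0$,

$$h\le\min\{1,\bar h\},\qquad a\le B/2,\qquad B^2e^{-nh/C}\le a^2/2 .$$

Every ball $\mathbb B_h(z)\subset[0,1]$ then has length between $h$ and $2h$, which gives $h/C\le m_\theta(z,h)\le2h/c$.

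**Step 2 (minimax risk).** We have $\mathbb E[a^2N_h(z)]\le2nha^2/c=\sigma^2/2$. By Markov's inequality, the probability in eq. (4) is at least $1/2$ for every $z$. Hence

$$R^*_\theta(n)\ge a^2/12=\kappa_1a^2 .$$

**Step 3 (certificate).** For $N\sim\mathrm{Binomial}(n,m)$ with $m>0$,

$$g_n(m)\le\mathbb E\frac{2}{N+1}=2\int_0^1\mathbb E\,t^N\,dt=2\int_0^1(1-m+mt)^n\,dt\le\frac2{nm}.$$

Substituting this and $(1-m)^n\le e^{-nm}$ into eq. (1) yields

$$\mathcal C_\theta(n)\le\Lambda^2h^{2\beta}+\frac{2C\sigma^2}{nh}+B^2e^{-nh/C}\le\Big(4\pi^2+\frac{8C}{c}+\frac12\Big)a^2\le\kappa_2a^2 .$$

Together with Step 2, this gives $R^*_\theta(n)\ge(\kappa_1/\kappa_2)\,\mathcal C_\theta(n)$. □

**Comparison of constants.** This remark is not needed for the proof. Anonymous (2027, Proposition 6) obtains, beyond its own threshold $n_0$, the ratio

$$\frac{b_{\min}^2\,q_{\min}}{128\,C_b'^2+256\,C/c}.$$

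Here $b$ is a $[0,1]$-valued bump supported in $[-1,1]$ with $\beta$-Hölder constant $C_b$, $b_{\min}$ is its minimum on $[-\frac12,\frac12]$, and $C_b'=2^{1-\beta}C_b$. Since $b(1)=0$, we have $b_{\min}\le2^{-\beta}C_b$, so $C_b'\ge2b_{\min}$. Because $b_{\min}\le1$ and $q_{\min}\le1$, that ratio is at most $1/(512+256\,C/c)$ for every choice of bump. This is smaller than the ratio $1/(480+96\,C/c)$ in eq. (3).
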